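# A Short Proof of the Generalized Gordan Theorem for Set Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a convex solid cone in a topological vector space. Ogata proved a Gordan-type theorem of the alternative for the six set relations induced by $\operatorname{cl}C$, under cone-closedness or cone-compactness assumptions that depend on the relation. We prove all six cases, under the same assumptions, by a single argument: the translations for which a relation holds form a closed set. As an application, we show that for a polyhedral solid cone and nonempty polyhedral sets in $\mathbb R^n$ no further assumption is needed.

**Keywords:** Set relation, scalarization, cone-compactness, theorem of the alternative, robustness.

**2020 Mathematics Subject Classification:** 90C46, 90C29, 49J53.

## 1. Introduction

In set optimization, two sets are usually compared by one of the six relations of Kuroiwa, Tanaka and Ha [11]. The scalarization functions of [5, 12], modelled on the functional of Gerth and Weidner [2], measure how far one set has to be moved in a fixed direction before such a relation holds. A characterization theorem says that the relation holds exactly when this number is nonpositive.

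Hernández and Rodríguez-Marín [7] obtained such a theorem for the lower set less relation under cone-closedness. Köbis and Köbis [10] treated several relations, assuming that certain infima are attained. For the lower and upper relations, Digar and Som [1] replaced attainment by cone-closedness without requiring a solid cone. Parallel results in normed spaces use the oriented distance [8].

Characterization theorems give nonconvex analogues of Gordan's theorem [3]; see [14, 15, 18]. We are concerned with the version due to Ogata [17, Lemma 3.8] (see also [16]), which covers all six relations under cone-closedness and cone-compactness assumptions. Its proof in [17] goes type by type. The forward implications and type (1) are quoted from [15], and types (3) and (5) follow from a limit argument. Types (2), (4) and (6) each receive a covering argument, supported by two auxiliary results on complements of sets of bounds.

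We consider instead the set $E$ of all vectors by which the second set can be translated so that the relation holds. The relation says that $0\in E$, and the scalar inequality says that $0\in\operatorname{cl}E$. Written out, $E$ is either an intersection of closed sets, or the sum of a cone-compact set and a closed set that is stable under adding the cone. In both cases it is closed, and the theorem follows. Compactness is used in one short lemma, and no result of [15, 17] is needed.

The ingredients are classical. Proposition 3.1 adapts the description of the sublevel sets of the Gerth–Weidner functional; see [2], [20, Theorem 1] and [6, Lemma 2.1]. Lemma 3.2 is the cone version of the textbook fact that a compact set plus a closed set is closed, and it contains the known fact that cone-compact sets are cone-closed [13]. For type (3), $E$ is a Minkowski difference, an operation already used in set optimization [4, 9]. Our contribution is the reduction of all six cases to these two facts.

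Section 2 fixes the notation, and Section 3 contains the proof. Section 4 applies the same reduction to robust feasibility with polyhedral data.

## 2. Preliminaries

Let $X$ be a real topological vector space and $\mathcal P(X)$ the collection of its nonempty subsets. We fix a convex cone $C\subset X$ with $\operatorname{int}C\neq\emptyset$ and put $K:=\operatorname{cl}C$. The cone $C$ need not be closed or pointed, and it need not contain $0$. The closure $K$ is a convex cone containing $0$. We use two elementary inclusions:

$$K+\operatorname{int}C\subset C,\qquad\qquad U\subset U+C\quad\text{for every open }U\subset X. \tag{2.1}$$

For the first, let $x\in K$ and $d\in\operatorname{int}C$. The neighborhood $x+d-\operatorname{int}C$ of $x$ meets $C$, so $x+d\in C+C\subset C$. For the second, let $u\in U$. The neighborhood $u-U$ of $0$ meets $C$, so $u\in U+C$.

Following [13], we call $A\in\mathcal P(X)$ *$C$-closed* if $A+K$ is closed. We call it *$C$-compact* if every cover of $A$ by sets $U_\lambda+C$, with each $U_\lambda$ open, has a finite subcover. By reflection, $B$ is $(-C)$-closed or $(-C)$-compact exactly when $-B$ is $C$-closed or $C$-compact, respectively.

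We state the set relations in their elementwise form.

**Definition 2.1.** (Set relations [11]) For $A,B\in\mathcal P(X)$ and $L\in\{C,K\}$,

$$\begin{aligned}
A\preceq^{(1)}_L B&\iff \forall a\in A,\ \forall b\in B,\ \ b-a\in L;\\
A\preceq^{(2)}_L B&\iff \exists a\in A,\ \forall b\in B,\ \ b-a\in L;\\
A\preceq^{(3)}_L B&\iff \forall b\in B,\ \exists a\in A,\ \ b-a\in L;\\
A\preceq^{(4)}_L B&\iff \exists b\in B,\ \forall a\in A,\ \ b-a\in L;\\
A\preceq^{(5)}_L B&\iff \forall a\in A,\ \exists b\in B,\ \ b-a\in L;\\
A\preceq^{(6)}_L B&\iff \exists a\in A,\ \exists b\in B,\ \ b-a\in L.
\end{aligned}$$

**Definition 2.2.** (Scalarization functions [12]) For $A,B\in\mathcal P(X)$, $k\in\operatorname{int}C$ and $i=1,\dots,6$, put

$$Z^{(i)}_{C,k}(A,B):=\inf\{t\in\mathbb R\mid A\preceq^{(i)}_C B+tk\}\in[-\infty,+\infty],$$

where $\inf\emptyset=+\infty$.

## 3. Main results

For $A,B\in\mathcal P(X)$ and $i=1,\dots,6$, define

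$$E_i=E_i(A,B):=\{x\in X\mid A\preceq^{(i)}_K B+x\}.$$

Thus $A\preceq^{(i)}_K B$ means that $0\in E_i$. The scalar inequality has a similar meaning, with no assumption on the sets.

**Proposition 3.1.** *For all $A,B\in\mathcal P(X)$, $k\in\operatorname{int}C$ and $i=1,\dots,6$,*

$$Z^{(i)}_{C,k}(A,B)\le0\iff 0\in\operatorname{cl}E_i.$$

*Proof.* If $b+x-a\in K$ and $y-x\in\operatorname{int}C$, then $b+y-a\in C$ by (2.1). Hence, whatever the quantifiers on $a$ and $b$ are,

$$x\in E_i,\ \ y-x\in\operatorname{int}C\ \implies\ A\preceq^{(i)}_C B+y\ \implies\ y\in E_i. \tag{3.1}$$

$(\Rightarrow)$ For each $t>0$ there is $s<t$ with $A\preceq_C^{(i)}B+sk$. Then $sk\in E_i$, so $tk\in E_i$ by (3.1). Let $t\downarrow0$.

$(\Leftarrow)$ For each $t>0$, the neighborhood $tk-\operatorname{int}C$ of $0$ contains some $x\in E_i$. So $A\preceq^{(i)}_C B+tk$ by (3.1). $\square$

It remains to see that $E_i$ is closed.

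**Lemma 3.2.** *If $A$ is $C$-compact and $D\subset X$ is a closed, possibly empty, set with $D+C\subset D$, then $A+D$ is closed.*

*Proof.* Let $x\notin A+D$. For each $a\in A$ we have $x-a\notin D$. By continuity of subtraction, there are open sets $N_a\ni x$ and $U_a\ni a$ such that $N_a-U_a$ misses $D$, that is, $N_a$ misses $U_a+D$. By (2.1) the sets $U_a+C$ cover $A$, so finitely many of them do, say those indexed by $a_1,\dots,a_n$. Then

$$A+D\subset\bigcup_{j=1}^n(U_{a_j}+C+D)\subset\bigcup_{j=1}^n(U_{a_j}+D),$$

and the neighborhood $N_{a_1}\cap\dots\cap N_{a_n}$ of $x$ misses $A+D$. $\square$

**Theorem 3.3.** *Let $A,B\in\mathcal P(X)$ and $i\in\{1,\dots,6\}$. Make no assumption if $i=1$, and otherwise assume that*

- *for $i=2$, $A$ is $C$-compact;*
- *for $i=3$, $A$ is $C$-closed;*
- *for $i=4$, $B$ is $(-C)$-compact;*
- *for $i=5$, $B$ is $(-C)$-closed;*
- *for $i=6$, either $A$ is $C$-compact and $B$ is $(-C)$-closed, or $A$ is $C$-closed and $B$ is $(-C)$-compact.*

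*Then $E_i$ is closed, and for every $k\in\operatorname{int}C$,*

$$A\preceq^{(i)}_{\operatorname{cl}C}B\iff Z^{(i)}_{C,k}(A,B)\le0. \tag{3.2}$$

*Proof.* The condition $b+x-a\in K$ means $x\in a-b+K$. Reading $\forall$ as an intersection and $\exists$ as a union in Definition 2.1, we get

$$\begin{aligned}
E_1&=\bigcap_{a\in A,\ b\in B}(a-b+K), &\qquad E_2&=A+\bigcap_{b\in B}(K-b),\\
E_3&=\bigcap_{b\in B}\big((A+K)-b\big), & E_4&=-B+\bigcap_{a\in A}(a+K),\\
E_5&=\bigcap_{a\in A}\big(a+(K-B)\big), & E_6&=A+(K-B)=-B+(A+K).
\end{aligned} \tag{3.3}$$

Under the respective assumptions, each set on the left is an intersection of closed sets. Each set on the right is the sum of a $C$-compact set ($A$ or $-B$) and a closed set $D$, where $D+C\subset D$ because $K+C\subset K$. It is therefore closed by Lemma 3.2. So $0\in E_i$ if and only if $0\in\operatorname{cl}E_i$, which is (3.2) by Proposition 3.1. $\square$

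We now obtain [17, Lemma 3.8]. In the case $i=6$, the printed statement asks for $(-C)$-compactness of the index set $V$. This is a misprint for $S$, as [17, Theorem 3.7] shows.

**Theorem 3.4.** (Generalized Gordan theorem) *Let $V$ be a nonempty set, $F:V\to\mathcal P(X)$, $S\in\mathcal P(X)$ and $i\in\{1,\dots,6\}$. Suppose that for every $v\in V$ the pair $(A,B)=(F(v),S)$ satisfies the assumption of Theorem 3.3 for type $(i)$. Then one, and only one, of the following holds:*

(a) *$F(v)\preceq^{(i)}_{\operatorname{cl}C}S$ for some $v\in V$;*

(b) *there is $k\in\operatorname{int}C$ such that $Z^{(i)}_{C,k}(F(v),S)>0$ for all $v\in V$.*

*In case* (b), *every $k\in\operatorname{int}C$ has this property.*

*Proof.* Fix any $k\in\operatorname{int}C$. By (3.2), statement (a) fails if and only if $Z^{(i)}_{C,k}(F(v),S)>0$ for all $v\in V$. $\square$

**Remark 3.5.** Since $E_i(A,B+x)=E_i(A,B)-x$, Proposition 3.1 shows that (3.2) holds for $A$ and all translates of $B$ if and only if $E_i(A,B)$ is closed. Closedness of $E_i$ is thus the exact condition behind the six assumptions.

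It does not follow from cone-closedness of both sets. Take $C=\mathbb R^2_+$, $A=\{(u,1/u)\mid u>0\}$ and $B=\mathbb R\times\{0\}$. Both $A+C$ and $B-C$ are closed, but $E_6=\mathbb R\times(0,\infty)$, so (3.2) fails for $i=6$.

## 4. Application

Consider a constraint $f(s)\le_C r$, that is, $r-f(s)\in C$, where

$$C=\{x\in\mathbb R^n\mid\langle p_j,x\rangle\le0,\ j=1,\dots,m\}$$

is solid. As in [17, Section 4], suppose that $f(s)$ and $r$ are only known to lie in nonempty polyhedral sets $F(s)$ and $R$. The relations $F(s)\preceq^{(i)}_C R$ express six degrees of robust feasibility of the point $s$. For instance, type (2) says that some value in $F(s)$ satisfies the constraint for every $r\in R$.

The criteria of [17] for types (2)–(6) include conditions on the recession directions of $F(s)$ or $R$. Formula (3.3) shows that such conditions are unnecessary.

**Proposition 4.1.** *Let $C\subset\mathbb R^n$ be a polyhedral solid cone and $A,B\subset\mathbb R^n$ nonempty polyhedral sets. Then (3.2) holds for all $i=1,\dots,6$ and all $k\in\operatorname{int}C$.*

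*Proof.* Here $K=C$. With $C$ written as above,

$$\begin{aligned}
\bigcap_{b\in B}(K-b)&=\Big\{x\ \Big|\ \langle p_j,x\rangle\le\inf_{b\in B}\langle p_j,-b\rangle,\ j=1,\dots,m\Big\},\\
\bigcap_{a\in A}(a+K)&=\Big\{x\ \Big|\ \langle p_j,x\rangle\le\inf_{a\in A}\langle p_j,a\rangle,\ j=1,\dots,m\Big\}.
\end{aligned}$$

Each of these sets is polyhedral or empty. The sum of two polyhedral sets in $\mathbb R^n$ is polyhedral [19, Corollary 19.3.2], and hence closed. So all six sets in (3.3) are closed, and Proposition 3.1 gives (3.2). $\square$

Consequently, $F(s)\preceq^{(i)}_C R$ holds if and only if $Z^{(i)}_{C,k}(F(s),R)\le0$, whether or not the two sets are cone-compact. Linear programming methods for evaluating these functions are given in [21].
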